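# A Short Proof of the Bias Bound for Nonstationary Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the bias bound of Dudík, Erhan, Langford and Li for their doubly robust evaluator of nonstationary contextual bandit policies. The proof rests on one observation: an accepted sample can inflate the probability of a simulated history by a factor of at most $1/(1-\varepsilon)$, where $\varepsilon$ bounds the bias mass. We never compute the distribution of an accepted sample, and we never estimate a distance between distributions. The argument also yields a stronger bound, which is the best possible for every horizon and every $\varepsilon$.

## 1 Introduction

A contextual bandit problem repeats the following interaction:

1. The world draws a context $x$ from a distribution $D(x)$.
2. A policy responds with an action $a$ from a finite set $\mathcal{A}$.
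3. The policy observes a reward $r\in[0,1]$, drawn from $D(r|x,a)$.

A policy that learns from its earlier rounds is called *nonstationary*. To evaluate such a policy offline, one must build a history for it out of data logged by another policy. Rejection sampling does this exactly [5], but it can waste most of the log. The evaluator DR-ns of Dudík, Erhan, Langford and Li [2] accepts samples more generously, at the price of some bias. Their main theorem [2, Theorem 1] bounds the bias over $T$ rounds by

$$\frac{T(T+1)}{2}\cdot\frac{\varepsilon}{1-\varepsilon}\ ,$$

where $\varepsilon$ measures how much the acceptance probabilities are clipped. This is the theorem we reprove.

**Existing Analyses.** Three lines of work are closest to ours.

- The proof in [2], whose result reappears as Theorem 5.1 of [3], is the only one we know. It first bounds the $\ell_1$ distance between the distribution of the next accepted sample and the target distribution, and it separately bounds the error of the estimate accumulated while waiting for that sample (Lemma 1 there). It then propagates the $\ell_1$ bound to whole histories (Lemma 2 there). Finally, it centers the rewards and combines the two errors by Hölder's inequality. The pattern is that of the simulation lemma of Kearns and Singh [6].
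- Lobel and Parr [7] obtain a tight simulation lemma for Markov decision processes by tracking the mass that two distributions share, in place of their $\ell_1$ distance. Our last step, which subtracts a common part from two measures, is the same device. Our worst-case example resembles their absorbing-state example. Their theorem takes the one-step errors as hypotheses, so it leaves the analysis of the sampler still to be done.
- Block and Polyanskiy [1] and Huang et al. [4] analyze a single draw of approximate rejection sampling. The bias mass of [2] has the form of the $\mathcal{E}_M$-divergence used in those papers.

**Contributions.** Two choices shorten the analysis:

- We track the expected weight $w(h)$ that the evaluator spends at each history $h$. This is an occupancy measure, a standard tool for Markov decision processes [8]. It absorbs the random waiting times, the adaptive acceptance rate and the changing exploration policy, and its value is never needed.
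- We compare simulated and true histories pointwise and in one direction only. Clipping can only lower an acceptance probability, so the clipped term can simply be discarded. The resulting inequalities multiply along a history.

The proof uses no result from the papers above. We recall the evaluator in Sec. 2, prove the bound in Sec. 3, and show in Sec. 4 that it cannot be improved.

## 2 The Policy Evaluator

Algorithm 1 restates DR-ns. Its input is a target policy $\pi$, a reward estimator $\hat r$, parameters $q\in[0,1]$ and $c_{\max}>0$, and a stream of logged samples. The $k$-th sample is a triple $e_k=(x_k,a_k,r_k)$, together with the probability $p_k$ that the exploration policy gave to $a_k$. We write $h+e$ for the history $h$ extended by the triple $e$.

---

**Algorithm 1** DR-ns [2]

Start with $t=1$, the empty history $h_0$, the rate $c_1=c_{\max}$ and an empty list $Q$. For $k=1,2,\ldots$:

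1. Compute the doubly robust score
$$R_k=\sum_{a}\pi(a|x_k,h_{t-1})\,\hat r(x_k,a)+\frac{\pi(a_k|x_k,h_{t-1})}{p_k}\bigl(r_k-\hat r(x_k,a_k)\bigr)$$
and add $c_tR_k$ to the running estimate.
2. Append $p_k/\pi(a_k|x_k,h_{t-1})\in(0,\infty]$ to $Q$.
3. Draw $u_k$ uniformly from $[0,1]$. If $u_k\le c_t\,\pi(a_k|x_k,h_{t-1})/p_k$, *accept* the sample: set $h_t=h_{t-1}+e_k$, let $c_{t+1}$ be the smaller of $c_{\max}$ and the $q$-th quantile of $Q$, and increase $t$ by one.

---

The algorithm in [2] finishes by dividing by the total weight. The bias theorem concerns the estimate before this division.

## 3 Analysis

We first fix the setting, which is that of [2], and then give the whole proof.

### 3.1 Definitions and Notation

Contexts and rewards range over countable sets. Let $z_{k-1}$ record the first $k-1$ samples and their uniform draws. The exploration policy $\mu$ may depend on $z_{k-1}$ arbitrarily, and $p_k=\mu(a_k|x_k,z_{k-1})$. For a triple $e=(x,a,r)$ and a target history $h$, put

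$$\mu_k(e)=D(x)\,\mu(a|x,z_{k-1})\,D(r|x,a)\ ,\qquad \pi(e|h)=D(x)\,\pi(a|x,h)\,D(r|x,a)\ .$$

Given $z_{k-1}$, the triple $e_k$ has distribution $\mu_k$, and $u_k$ is independent of it. We write $\mathbf{P}_k$ and $\mathbf{E}_k$ for probability and expectation given $z_{k-1}$.

The estimator $\hat r$ is fixed in advance and takes values in $[0,1]$. Exploration *covers* the target: at each step, any action that $\pi$ can choose has positive probability under $\mu$. These two conventions are tacit in [2] (see its Lemmas 3 and 4) and are stated in Sec. 3 of [3]. Any bounded $\hat r$ would do, but the theorem is false without coverage (Sec. 4.2).

The $t$-th *block* $B(t)$ consists of the indices after the $(t-1)$-st acceptance, up to and including the $t$-th. As in [2], all blocks are assumed finite almost surely. With $R_{B(t)}=\sum_{k\in B(t)}R_k$, the estimate after $T$ blocks is $\sum_{t=1}^T c_tR_{B(t)}$.

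For a history $h$ of length $t-1$, define:

- $\pi(h)$, the probability that running $\pi$ online produces $h$, so that $\pi(h+e)=\pi(h)\,\pi(e|h)$;
- $\hat\pi(h)$, the probability that Algorithm 1 produces $h_{t-1}=h$;
- $v(h)=\sum_e\pi(e|h)\,r\in[0,1]$, the expected next reward of $\pi$ after $h$.

### 3.2 Bias Analysis

The *bias mass* of a sample $k\in B(t)$ is

$$\varepsilon_k=\sum_e\max\bigl\{0,\ \pi(e|h_{t-1})-\mu_k(e)/c_t\bigr\}\ .$$

This is the quantity written in [2] as $\mathbf{P}_{\pi_t}[\mathcal{E}_k]-\mathbf{P}_{\mu_k}[\mathcal{E}_k]/c_t$, where $\mathcal{E}_k$ is the event that the threshold in Step 3 exceeds one. The hypothesis of the theorem is that $\varepsilon_k\le\varepsilon<1$ for all $k$ and $z_{k-1}$. Throughout, $\gamma=1-\varepsilon$.

**Theorem 1.** *For every $t\ge1$,*

$$\gamma^{t-1}-1\ \le\ \mathbf{E}_\mu[c_tR_{B(t)}]-\mathbf{E}_\pi[r_t]\ \le\ \gamma^{-1}-\gamma^{t-1}\ .\tag{3.1}$$

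*Consequently, for every $T\ge1$,*

$$\left|\mathbf{E}_\mu\left[\sum_{t=1}^Tc_tR_{B(t)}\right]-\mathbf{E}_\pi\left[\sum_{t=1}^Tr_t\right]\right|\ \le\ \sum_{t=1}^T\frac{1-(1-\varepsilon)^t}{1-\varepsilon}\ \le\ \frac{T(T+1)}{2}\cdot\frac{\varepsilon}{1-\varepsilon}\ .\tag{3.2}$$

The outer inequality in (3.2) is Theorem 1 of [2].

To prove it, we introduce the weight spent at a history $h$ of length $t-1$. Let $I_k(h)$ be the indicator that the algorithm holds $h$ when it reads sample $k$, that is, $k\in B(t)$ and $h_{t-1}=h$. Both $I_k(h)$ and $c_tI_k(h)$ are determined by $z_{k-1}$. Define

$$w(h)=\sum_{k\ge1}\mathbf{E}_\mu[c_tI_k(h)]\ .$$

The algorithm leaves each history that it visits exactly once, and each unit of weight spent there yields between $\gamma$ and $1$ acceptances on average. So $w$ should be close to $\hat\pi$. Our one lemma records this, along with two other relations of the same kind.

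**Lemma 1.** *Let $t\ge1$, let $h$ range over histories of length $t-1$, and let $e$ be any triple. Then:*

$$\text{(a)}\ \ \hat\pi(h+e)\le w(h)\,\pi(e|h)\ ,\qquad \text{(b)}\ \ \gamma\,w(h)\le\hat\pi(h)\le w(h)\ ,\qquad \text{(c)}\ \ \mathbf{E}_\mu[c_tR_{B(t)}]=\sum_hw(h)\,v(h)\ .$$

*Proof.* Fix $z_{k-1}$ with $I_k(h)=1$. By Step 3,

$$\mathbf{P}_k[e_k=e\text{ and }k\text{ is accepted}]=\min\{\mu_k(e),\,c_t\pi(e|h)\}\le c_t\,\pi(e|h)\ .\tag{3.3}$$

Summing the minimum over $e$ and using the definition of $\varepsilon_k$ gives

$$\mathbf{P}_k[k\text{ is accepted}]=c_t(1-\varepsilon_k)\in[\gamma c_t,\,c_t]\ .\tag{3.4}$$

By coverage, the factor $\pi(a_k|x_k,h)/p_k$ turns an expectation under $\mu_k$ into one under $\pi(\cdot|h)$. Hence $\mathbf{E}_k|R_k|\le2$, and the two $\hat r$ terms in Step 1 cancel in expectation, leaving

$$\mathbf{E}_k[c_tR_k]=c_t\,v(h)\ .\tag{3.5}$$

Now multiply each display by $I_k(h)$, take expectations, and sum over $k$, as in the usual proof of Wald's identity. On the right, $c_t$ becomes $w(h)$. Block $t$ contains exactly one accepted sample, so the left side of (3.3) becomes $\hat\pi(h+e)$ and that of (3.4) becomes $\hat\pi(h)$. This gives (a) and (b). Summing the result for (3.5) over $h$ as well gives (c). The sums and the expectation may be interchanged there because, by (b), $\sum_{h,k}\mathbf{E}_\mu[c_tI_k(h)|R_k|]\le2\sum_hw(h)\le2/\gamma$. □

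*Proof of Theorem 1.* Parts (a) and (b) give $\gamma\,\hat\pi(h+e)\le\hat\pi(h)\,\pi(e|h)$. Iterating from the empty history, we obtain for every $h$ of length $t-1$

$$m(h):=\gamma^{t-1}\hat\pi(h)\le\pi(h)\ .$$

Also $m\le\hat\pi\le w$, so $m$ lies below both $\pi$ and $w$. By (c), and since $\mathbf{E}_\pi[r_t]=\sum_h\pi(h)v(h)$,

$$\mathbf{E}_\mu[c_tR_{B(t)}]-\mathbf{E}_\pi[r_t]=\sum_h\bigl(w(h)-m(h)\bigr)v(h)-\sum_h\bigl(\pi(h)-m(h)\bigr)v(h)\ .$$

The total masses of $m$, $\pi$ and $w$ are $\gamma^{t-1}$, $1$ and at most $\gamma^{-1}$, respectively. Since $0\le v\le1$, the first sum lies in $[0,\gamma^{-1}-\gamma^{t-1}]$ and the second in $[0,1-\gamma^{t-1}]$. This proves (3.1).

The bias of round $t$ is therefore at most $(1-\gamma^t)/\gamma\le t\varepsilon/(1-\varepsilon)$ in absolute value. Adding over $t$ gives (3.2). □

## 4 Examples

This section is not needed for the proof. It uses one small problem to show that the bound is exact and that coverage is necessary.

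Fix $\varepsilon\in(0,1)$. There is a single context and three actions, *stay*, *quit* and *idle*, with deterministic rewards $1$, $1$ and $0$. The estimator $\hat r$ equals the true reward. The target policy stays with probability $\gamma$ and quits with probability $\varepsilon$; once it has quit, it idles forever. Thus $\mathbf{E}_\pi[r_t]=\gamma^{t-1}$.

The exploration policy quits with probability $\eta\in(0,1/3]$ and splits the remaining probability equally between the other two actions. We take $c_{\max}=1/3$ and any $q$. Only *quit* can contribute to the bias mass, so $\varepsilon_k\le\varepsilon$ always.

### 4.1 Tightness

**Overestimation.** All scores $R_k$ are nonnegative. Until *quit* first appears in the log, $R_k=1$ and all entries of $Q$ are at least $1/3$, so $c_t=1/3$. During that time each sample is a *quit* with probability $\eta$, an accepted *stay* with probability $\gamma/3$, and is otherwise rejected.

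Let $s=\eta+\gamma/3$ and $\rho=\gamma/(3s)$. The first $t-1$ blocks contain no *quit* with probability $\rho^{t-1}$. Counting only the runs in which block $t$ contains none either, and summing over its length $j$,

$$\mathbf{E}_\mu[c_tR_{B(t)}]\ \ge\ \rho^{t-1}\sum_{j\ge1}\frac j3\,(1-s)^{j-1}\,\frac\gamma3\ =\ \frac{\rho^{t+1}}{\gamma}\ .$$

As $\eta\to0$ we have $\rho\to1$, so the bias of every round tends to the upper bound in (3.1). The middle expression in (3.2) is therefore the supremum of the bias, for every $T$ and $\varepsilon$.

**Underestimation.** Replace each reward $r$ by $1-r$, and do the same for $\hat r$. Now $\mathbf{E}_\pi[r_t]=1-\gamma^{t-1}$, and $v(h)=0$ unless $h$ contains a *quit*. By Lemma 1(b) and (c), $\mathbf{E}_\mu[c_tR_{B(t)}]\le(1-\rho^{t-1})/\gamma$, which tends to $0$. So the lower bound in (3.1) is also tight.

### 4.2 Necessity of Coverage

Return to the original rewards, and take $\eta=0$ and $T=1$. Change the true reward of *quit* to $0$, leaving its estimate at $1$. Then $\varepsilon_k=\varepsilon$ and $R_k=1$ for all $k$, and the first block has mean length $3/\gamma$. The estimate has mean $1/\gamma$, while the true value is $\gamma$. The bias is $\varepsilon/(1-\varepsilon)+\varepsilon$, which exceeds the bound of [2]. Coverage must therefore be read as part of the original statement.

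## 5 Conclusion and Future Work

The bias bound for DR-ns follows from three facts about a single sample, each summed over the time spent at a history. The same argument determines the worst-case bias exactly.

Our worst case uses a policy whose whole future turns on one rare action. Many learning algorithms are far less sensitive to a single observation. It would be useful to find a stability condition, satisfied by common bandit algorithms, under which the bias is $O(\varepsilon T)$ for small $\varepsilon$.
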